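\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}
\begin{frontmatter}

\title{How Much Can a Hierarchy Lose?\\
A Short Proof of the Word-of-Mouth Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In word-of-mouth estimation, recursive least-squares (RLS) agents pass noisy
estimates up a directed tree, whose root then sets the prior of every agent.
Da Col and Rojas proved that, under strong persistency of excitation, the
error covariance is of exact order $t^{-\beta}$ in every direction, with
$\beta$ governed by the distance from the root to the nearest leaf.
We give a shorter, self-contained proof of their theorem.
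Its main step is a distinction between two cases: in each round, either the
signal is already predicted accurately, or it reaches the root with limited
noise.
Summing over the rounds shows that the network loses at most a factor of order
$t^{1-\beta}$ against ordinary least squares, whatever the regressors.
This comparison replaces the nonlinear eigenvalue recursion on which the
original proof rests.
\end{abstract}

\end{frontmatter}

\section{Introduction}
A report that mostly repeats what everyone believes says little about the data
behind it.
When such reports climb a hierarchy over noisy links, and the conclusion
reached at the top becomes the next common belief, each gain in accuracy makes
the following one harder.
The resulting rate of learning is known.
This paper looks for a short explanation of it.

For one agent with direct measurements, the analysis is immediate.
The inverse error covariance is a sum of rank-one terms with equal weights, and
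persistent excitation makes it grow linearly in time
\citep{ljung1983theory}.
In a hierarchy the sum has the same form, but its weights depend on the
covariance and tend to zero with it.

This feedback was first studied in social learning, where
\citet{vives1993fast} found that public precision grows like $t^{1/3}$; see
also \citet{chamley2004rational}.
\citet{krishnamurthy2024slow} obtained the growth $t^{1/(2^m-1)}$ for a chain
of $m$ scalar Kalman filters, and \citet{dacol2025word} considered such chains
with an evolving state.
The theorem that concerns us is due to \citet[Thm.~1]{dacol2026hierarchical}
and covers trees, vector states, and time-varying regressors.
Theirs is the only proof in this generality that we know of.
Most of it is devoted to the upper bound on the covariance, which is derived
from a nonlinear recursion for an extreme eigenvalue over successive excitation
windows.

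We prove the same theorem, under the same assumptions, without that recursion.
Comparing the prediction variance of each round with one fixed threshold yields
a linear matrix inequality between the weighted sum and the unweighted one
(Lemma~\ref{lem:comparison}).
The upper bound thus reduces to the single-agent case.
The inequality requires no excitation, so the shorter argument also applies to
more regressors.
Thresholding the prediction variance is a familiar device in linear bandits and
selective sampling \citep{auer2002using,cesa2009robust}, where it is part of an
algorithm; here it serves only the analysis.
The other steps, namely the reduction to one agent, the computation of the
exponent, and the passage from the upper to the lower bound, follow the ideas
of \citet{dacol2026hierarchical}.
They are short, and we prove them in full.

Sections~\ref{sec:preliminaries} and~\ref{sec:problem} fix the notation and the
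model.
Section~\ref{sec:structural} derives the covariance recursion, which
Section~\ref{sec:convergence} analyzes.
Section~\ref{sec:examples} contains two examples and compares the two proofs,
and Section~\ref{sec:conclusions} sums up.

\section{Preliminaries}\label{sec:preliminaries}
\emph{Basic notation:}
Throughout, $\mathbb{N}=\{1,2,\dots\}$, and vectors and matrices are set in
boldface.
For symmetric matrices, $\mathbf{A}\preceq\mathbf{B}$ means that
$\mathbf{B}-\mathbf{A}$ is positive semidefinite, and
$\mathbf{A}\succ\mathbf{0}$ that $\mathbf{A}$ is positive definite.
For positive quantities, $g=\mathcal{O}(h)$ means that $g/h$ stays bounded in
the limit considered, and $g=\Theta(h)$ that $h/g$ does too.
Random variables $a$ and $b$ are orthogonal if $\mathbb{E}[ab]=0$.

\emph{Rank-one matrices:}
If $\bP\succ\mathbf{0}$, $\varphi>0$, and $q=\bc^\top\bP\bc$, then
\begin{align}
    \Bigl(\bP-\frac{\bP\bc\bc^\top\bP}{q+\varphi}\Bigr)^{-1}
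    &=\bP^{-1}+\frac{\bc\bc^\top}{\varphi},
    \label{eq:inversion}\\
    \bc\bc^\top&\preceq q\,\bP^{-1}.
    \label{eq:CS}
\end{align}
The first relation is the matrix-inversion lemma
\citep[Sec.~0.7.4]{horn2012matrix}.
The second is the Cauchy--Schwarz inequality
$(\bxi^\top\bc)^2\le(\bc^\top\bP\bc)(\bxi^\top\bP^{-1}\bxi)$.

\section{Problem Formulation}\label{sec:problem}
We recall the model of \citet{dacol2026hierarchical}.
The unknown is a random vector $\bx\in\mathbb{R}^n$, whose mean $\hx_0$ and
covariance $\bP_0\succ\mathbf{0}$ are given.
The signal in round $t\in\mathbb{N}$ is $\bc_t^\top\bx$, for a deterministic
regressor $\bc_t\neq\mathbf{0}$.

\smallskip
\begin{assum}[Strong persistency of excitation]\label{assum:pe}
For some $\underline{c},\bar{c}>0$, some integer $\bar{t}\ge0$, and all
$t\in\mathbb{N}$,
\begin{equation*}
    \underline{c}\,\bI\preceq
    \sum_{\tau=t}^{t+\bar{t}}\bc_\tau\bc_\tau^\top
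    \preceq\bar{c}\,\bI.
    \tag*{$\triangle$}
\end{equation*}
\end{assum}

\subsection{Network Structure}
The agents are the vertices of a finite tree, with edges directed toward the
root $r$.
Write $\mathcal{C}_i$ for the set of children of agent $i$.
Its distance from the nearest leaf below it is $\delta_i\coloneqq0$ if $i$ is
itself a leaf, and $\delta_i\coloneqq1+\min_{j\in\mathcal{C}_i}\delta_j$
otherwise.
A leaf $i$ receives the signal with additive noise $e_t^{i0}$.
Any other agent $i$ receives one message from each $j\in\mathcal{C}_i$, with
additive noise $e_t^{ij}$.

\smallskip
\begin{assum}[Orthogonality]\label{assum:orth}
The noises $e_t^{ij}$, including those with $j=0$, are centered and have
variances $\varepsilon^{ij}>0$.
They are orthogonal to the components of $\bx$ and to one another, across both
links and rounds.\hfill$\triangle$
\end{assum}

\subsection{Word-of-Mouth Estimation}
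Round $t$ starts from a common pair $(\hx_{t-1},\bP_{t-1})$, with prediction
variance
\begin{equation*}
    q_t\coloneqq\bc_t^\top\bP_{t-1}\bc_t.
\end{equation*}
Children act before their parents.
Agent $i$ forms a measurement $z_t^i$ of the signal, assigns it a noise
variance $\varphi_t^i$, and computes
\begin{subequations}\label{eq:RLS}
\begin{align}
    \hx_t^i&=\hx_{t-1}+\frac{\bP_{t-1}\bc_t}{q_t+\varphi_t^i}
    \bigl(z_t^i-\bc_t^\top\hx_{t-1}\bigr),\label{eq:RLS-x}\\
    \bP_t^i&=\bP_{t-1}
    -\frac{\bP_{t-1}\bc_t\bc_t^\top\bP_{t-1}}{q_t+\varphi_t^i}.
    \label{eq:RLS-P}
\end{align}
\end{subequations}
The next common pair is $(\hx_t,\bP_t)\coloneqq(\hx_t^r,\bP_t^r)$.

A leaf uses $z_t^i\coloneqq\bc_t^\top\bx+e_t^{i0}$ and
$\varphi_t^i\coloneqq\varepsilon^{i0}$.
Any other agent $i$ observes the scaled signal estimates of its children,
\begin{equation*}
    y_t^{ij}\coloneqq(\varphi_t^j)^{\eta-1}\bc_t^\top\hx_t^j+e_t^{ij}
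    =a_t^{ij}z_t^j+b_t^{ij}+e_t^{ij},
\end{equation*}
where $\eta\in[0,1]$ is fixed and, by~\eqref{eq:RLS-x},
\begin{equation}\label{eq:gain}
    a_t^{ij}=\frac{(\varphi_t^j)^{\eta-1}q_t}{q_t+\varphi_t^j},
    \qquad
    b_t^{ij}=\frac{(\varphi_t^j)^{\eta}\,\bc_t^\top\hx_{t-1}}{q_t+\varphi_t^j}.
\end{equation}
It removes the known offset and gain to obtain
\begin{equation}\label{eq:relay}
    z_t^{ij}\coloneqq\frac{y_t^{ij}-b_t^{ij}}{a_t^{ij}}
    =z_t^j+\frac{e_t^{ij}}{a_t^{ij}}.
\end{equation}
With $\varphi_t^{ij}$ the variance of $z_t^{ij}-\bc_t^\top\bx$, it then takes
the inverse-variance average
\begin{equation}\label{eq:aggregation}
    z_t^i\coloneqq\varphi_t^i\sum_{j\in\mathcal{C}_i}
    \frac{z_t^{ij}}{\varphi_t^{ij}},
    \qquad
    \frac{1}{\varphi_t^i}\coloneqq
    \sum_{j\in\mathcal{C}_i}\frac{1}{\varphi_t^{ij}}.
\end{equation}
In the notation of \citet{dacol2026hierarchical}, $z_t^i$ is the normalized
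aggregate $y_t^i/a_t^i$.

\subsection{Problem Statement}
The task is to bound $\bP_t$ from above and from below, at all times, by
multiples of $\bI$ that decay with the same power of $t$, and to express that
power in terms of $\eta$ and $\delta_r$.

\section{Structural Results}\label{sec:structural}
The tree affects $\bP_t$ through a single scalar function.
For $q>0$, set $f_i(q)\coloneqq\varepsilon^{i0}$ at each leaf, and at the other
agents define, from the leaves upward,
\begin{subequations}\label{eq:f}
\begin{align}
    f_{ij}(q)&\coloneqq f_j(q)
    +\varepsilon^{ij}f_j(q)^{2-2\eta}\Bigl(1+\frac{f_j(q)}{q}\Bigr)^{2},
    \label{eq:f-edge}\\
    \frac{1}{f_i(q)}&\coloneqq\sum_{j\in\mathcal{C}_i}\frac{1}{f_{ij}(q)}.
    \label{eq:f-node}
\end{align}
\end{subequations}
All these functions are positive, and none depends on time or on the
regressors.

\smallskip
\begin{prop}\label{prop:reduction}
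Under Assumption~\ref{assum:orth}, $\varphi_t^i=f_i(q_t)$ for all agents $i$
and all $t\in\mathbb{N}$.
The matrix $\bP_t$ is deterministic and positive definite, with
\begin{equation}\label{eq:information}
    \bP_t^{-1}=\bP_0^{-1}
    +\sum_{\tau=1}^{t}\frac{\bc_\tau\bc_\tau^\top}{f_r(q_\tau)},
\end{equation}
and it equals $\mathbb{E}[(\hx_t-\bx)(\hx_t-\bx)^\top]$.\hfill$\triangle$
\end{prop}

\begin{pf}
Deferred to the Appendix.\hfill$\square$
\end{pf}

The root therefore behaves like one RLS estimator whose noise variance in round
$t$ is $f_r(q_t)$.
In particular, $\bP_t^{-1}$ is nondecreasing in $t$.
The rest of the analysis involves no probability.

\section{Convergence Analysis}\label{sec:convergence}
We first read off the leading order of $f_r$ from~\eqref{eq:f}.
Let $\gamma\coloneqq4-2\eta$ and
\begin{equation}\label{eq:alpha}
    \alpha_i\coloneqq2\sum_{k=0}^{\delta_i-1}\gamma^k
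    =\frac{2(4-2\eta)^{\delta_i}-2}{3-2\eta}.
\end{equation}

\smallskip
\begin{lem}\label{lem:order}
Each $f_i$ is nonincreasing on $(0,\infty)$, and
$f_i(q)=\Theta(q^{-\alpha_i})$ as $q\to0$.\hfill$\triangle$
\end{lem}

\begin{pf}
Deferred to the Appendix.\hfill$\square$
\end{pf}

A term of~\eqref{eq:information} thus has a small weight only when $q_\tau$ is
small.
But a small $q_\tau$ means that the network already holds much information
about the signal of that round.
The next lemma turns this observation into a comparison with the unweighted sum
\begin{equation*}
    \bR_t\coloneqq\sum_{\tau=1}^{t}\bc_\tau\bc_\tau^\top,
\end{equation*}
which is the information matrix of ordinary least squares with direct
measurements and unit noise variance.

\smallskip
\begin{lem}\label{lem:comparison}
Under Assumption~\ref{assum:orth},
\begin{equation}\label{eq:comparison}
    \bR_t\preceq\bigl(t\theta+f_r(\theta)\bigr)\,\bP_t^{-1}
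\end{equation}
for all $t\in\mathbb{N}$ and all thresholds $\theta>0$.\hfill$\triangle$
\end{lem}

\begin{pf}
Deferred to the Appendix.\hfill$\square$
\end{pf}

The term $t\theta$ accounts for the rounds with $q_\tau<\theta$, and the term
$f_r(\theta)$ for all the others.
By Lemma~\ref{lem:order}, the two have the same order when
$\theta=t^{-1/(1+\alpha_r)}$.
This choice gives the learning rate.

\smallskip
\begin{thm}[Da Col and Rojas]\label{thm:rate}
Put
\begin{equation*}
    \beta\coloneqq\frac{1}{1+\alpha_r}
    =\frac{3-2\eta}{2(4-2\eta)^{\delta_r}+1-2\eta}.
\end{equation*}
Under Assumptions~\ref{assum:pe} and~\ref{assum:orth}, the bounds
\begin{equation}\label{eq:rate}
    \underline{\pi}\,(t+1)^{-\beta}\,\bI\preceq\bP_{t-1}
    \preceq\bar{\pi}\,(t+1)^{-\beta}\,\bI
\end{equation}
hold for all $t\in\mathbb{N}$, with $\underline{\pi},\bar{\pi}>0$ independent
of $t$.\hfill$\triangle$
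\end{thm}

\begin{pf}
Deferred to the Appendix.\hfill$\square$
\end{pf}

In view of Proposition~\ref{prop:reduction}, every nonzero linear function of
the state is estimated with a mean-square error of exact order $t^{-\beta}$.

\smallskip
\begin{rem}[Weaker excitation]\label{rem:weak}
Neither lemma uses Assumption~\ref{assum:pe}.
For arbitrary regressors, \eqref{eq:comparison} with $\theta=t^{-\beta}$ gives
\begin{equation*}
    \bP_t\preceq\kappa\,t^{1-\beta}\,\bR_t^{-1}
    \qquad\text{whenever }\bR_t\succ\mathbf{0},
\end{equation*}
where $\kappa$ depends only on the tree, on $\eta$, and on the noise variances.
Hence the network learns as soon as the smallest eigenvalue of $\bR_t$
satisfies $\lambda_{\min}(\bR_t)/t^{1-\beta}\to\infty$.
Moreover, the proof of Theorem~\ref{thm:rate} needs only that the regressors
are bounded and that $\liminf_{t\to\infty}\lambda_{\min}(\bR_t)/t>0$.
\hfill$\triangle$
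\end{rem}

\section{Analytical Examples}\label{sec:examples}
Two examples with $n=1$ indicate how much is given away
in~\eqref{eq:comparison}.
Neither is used in the proofs.

\subsection{Results}
First, take a root with one leaf, unit noise variances, and $c_t=1$.
Then $f_r(q)=1+(1+1/q)^2$, and~\eqref{eq:comparison} with $\theta=t^{-1/3}$
reads
\begin{equation*}
    P_t\le2\,\bigl(t^{-1/3}+t^{-2/3}+t^{-1}\bigr).
\end{equation*}
In this case $(3t)^{1/3}P_t\to1$ \citep[Thm.~1]{krishnamurthy2024slow}, so the
bound is asymptotically within a factor $2\cdot3^{1/3}<3$ of the true value.

Second, take any tree with $\delta_r\ge1$, and $c_t^2=t^{-\sigma}$ with
$\beta<\sigma<1$, so that $R_t=\Theta(t^{1-\sigma})$.
As $q_t\le P_0t^{-\sigma}$, Lemma~\ref{lem:order} gives
$c_t^2/f_r(q_t)=\mathcal{O}(t^{-\sigma/\beta})$.
The sum in~\eqref{eq:information} converges, and $P_t$ does not tend to zero.
The exponent $1-\beta$ in the learning condition of Remark~\ref{rem:weak}
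therefore cannot be lowered.

\subsection{Discussion}
To obtain the upper bound, \citet{dacol2026hierarchical} use~\eqref{eq:CS} to
bound $q_\tau$ from below, and substitute the result into the weights
of~\eqref{eq:information}.
This produces powers of the regressors of degree $2(1+\alpha_r)$, which they
control by Jensen's inequality on each excitation window.
They then select an eigenvector for each window, derive a recursive inequality
for $\lambda_{\min}^{1+\alpha_r}(\bP_t^{-1})$, and iterate it.

Lemma~\ref{lem:comparison} shares with that argument only~\eqref{eq:CS} and the
monotonicity of $\bP_t^{-1}$.
It compares all the weights with the single number $1/f_r(\theta)$, so the
estimate stays linear in $\bc_\tau\bc_\tau^\top$ and can be summed over the
whole horizon at once.
Jensen's inequality, the eigenvectors, and the recursion all drop out.
The optimality of the local updates, which is a separate result of their paper,
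is not needed for Theorem~\ref{thm:rate} and is not reproved here.

\section{Conclusions}\label{sec:conclusions}
The word-of-mouth learning rate follows from a comparison with ordinary least
squares.
Rounds whose prediction variance is below $\theta$ cost a factor $t\theta$, the
remaining rounds cost a factor $f_r(\theta)$, and balancing the two determines
$\beta$.
Since the comparison uses only that $f_r$ is positive and nonincreasing, it
applies to any other protocol whose covariance has the
form~\eqref{eq:information} with such a function.

\section*{APPENDIX}

\textbf{Proof of Proposition~\ref{prop:reduction}.}
Suppose that $\bP_{t-1}$ is deterministic and positive definite, as it is for
$t=1$; then $q_t>0$.
We show, from the leaves upward, that $w_t^i\coloneqq z_t^i-\bc_t^\top\bx$ has
variance $\varphi_t^i=f_i(q_t)$ and is a deterministic linear combination of
the noises received in round $t$ by $i$ and its descendants.
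At a leaf, $w_t^i=e_t^{i0}$.
At any other agent, the gains~\eqref{eq:gain} are positive and deterministic,
and~\eqref{eq:relay} gives
$z_t^{ij}-\bc_t^\top\bx=w_t^j+e_t^{ij}/a_t^{ij}$.
Distinct children have disjoint subtrees, so the variables $w_t^j$ and
$e_t^{ij}$, $j\in\mathcal{C}_i$, are pairwise orthogonal.
Hence
\begin{equation*}
    \varphi_t^{ij}=\varphi_t^j+\varepsilon^{ij}/(a_t^{ij})^2=f_{ij}(q_t).
\end{equation*}
By~\eqref{eq:aggregation}, $w_t^i$ is the average of these errors with weights
$\varphi_t^i/\varphi_t^{ij}$.
Its variance is
$(\varphi_t^i)^2\sum_j1/\varphi_t^{ij}=\varphi_t^i=f_i(q_t)$, as claimed.
At the root, \eqref{eq:RLS-P} and~\eqref{eq:inversion} now give
$\bP_t^{-1}=\bP_{t-1}^{-1}+\bc_t\bc_t^\top/f_r(q_t)$.
So $\bP_t$ is again deterministic and positive definite,
and~\eqref{eq:information} follows by induction on $t$.

For the last claim, which only serves to interpret $\bP_t$, note that the
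root's gain in~\eqref{eq:RLS-x} equals $\bP_t\bc_t/\varphi_t^r$.
Therefore
\begin{equation*}
    \bP_t^{-1}(\hx_t-\bx)
    =\bP_{t-1}^{-1}(\hx_{t-1}-\bx)+\bc_tw_t^r/\varphi_t^r.
\end{equation*}
Unrolling this relation writes the left side as a sum of centered, uncorrelated
vectors, whose covariances are the terms of~\eqref{eq:information}.
Its covariance is thus $\bP_t^{-1}$, so $\hx_t-\bx$ is centered with covariance
$\bP_t$.
\hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:order}.}
At a leaf, $f_i$ is constant and $\alpha_i=0$.
Let $i$ be another agent, and assume both claims for its children.
Since $\eta\le1$, each $f_{ij}$ is built from positive nonincreasing functions
by sums and products.
It is thus nonincreasing, and by~\eqref{eq:f-node} so is $f_i$.
As $q\to0$, we have $f_j(q)/q\to\infty$, so the second term
of~\eqref{eq:f-edge} grows like $1/q$ raised to the power
\begin{equation*}
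    (2-2\eta)\alpha_j+2(\alpha_j+1)=\gamma\alpha_j+2
    =2\sum_{k=0}^{\delta_j}\gamma^k.
\end{equation*}
This exceeds $\alpha_j$, whence $1/f_{ij}(q)=\Theta(q^{\gamma\alpha_j+2})$.
The smallest of these exponents dominates the sum~\eqref{eq:f-node}.
It is attained when $\delta_j=\delta_i-1$, and equals $\alpha_i$
by~\eqref{eq:alpha}.
\hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:comparison}.}
For $1\le\tau\le t$, we claim that
\begin{equation}\label{eq:split}
    \bc_\tau\bc_\tau^\top\preceq\theta\,\bP_t^{-1}
    +f_r(\theta)\,\frac{\bc_\tau\bc_\tau^\top}{f_r(q_\tau)}.
\end{equation}
Both terms on the right are positive semidefinite.
If $q_\tau<\theta$, the first one suffices, because~\eqref{eq:CS}
and~\eqref{eq:information} give
$\bc_\tau\bc_\tau^\top\preceq q_\tau\bP_{\tau-1}^{-1}\preceq\theta\,\bP_t^{-1}$.
If $q_\tau\ge\theta$, the second one suffices, because
$f_r(q_\tau)\le f_r(\theta)$.
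Summing~\eqref{eq:split} over $\tau$ and using~\eqref{eq:information}, we get
\begin{equation*}
    \bR_t\preceq t\theta\,\bP_t^{-1}
    +f_r(\theta)\bigl(\bP_t^{-1}-\bP_0^{-1}\bigr),
\end{equation*}
which implies~\eqref{eq:comparison}.
\hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:rate}.}
Every $\bP_t$ is positive definite, so the shift of index in~\eqref{eq:rate}
and any finite number of initial rounds affect only the constants.
Since $\alpha_r\beta=1-\beta$, Lemma~\ref{lem:order} gives, for each fixed
$k>0$,
\begin{equation}\label{eq:balance}
    f_r(k\,t^{-\beta})=\Theta(t^{1-\beta})\qquad\text{as }t\to\infty.
\end{equation}

\emph{Upper bound.}
By Assumption~\ref{assum:pe},
$\bR_t\succeq\underline{c}\lfloor t/(\bar{t}+1)\rfloor\bI$.
For $t>\bar{t}$, Lemma~\ref{lem:comparison} with $\theta=t^{-\beta}$
and~\eqref{eq:balance} then yield
\begin{equation*}
    \bP_t\preceq
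    \frac{t^{1-\beta}+f_r(t^{-\beta})}
         {\underline{c}\,\lfloor t/(\bar{t}+1)\rfloor}\,\bI
    =\mathcal{O}(t^{-\beta})\,\bI.
\end{equation*}

\emph{Lower bound.}
Assumption~\ref{assum:pe} gives $\bc_\tau\bc_\tau^\top\preceq\bar{c}\,\bI$,
that is, $\bc_\tau^\top\bc_\tau\le\bar{c}$.
The upper bound thus implies $q_\tau\le\bar{c}\,\bar{\pi}\,\tau^{-\beta}$.
As $f_r$ is nonincreasing, \eqref{eq:balance} shows that
\begin{equation*}
    \frac{\bc_\tau\bc_\tau^\top}{f_r(q_\tau)}
    \preceq\frac{\bar{c}}{f_r(\bar{c}\,\bar{\pi}\,\tau^{-\beta})}\,\bI
    =\mathcal{O}(\tau^{\beta-1})\,\bI.
\end{equation*}
Since $\sum_{\tau=1}^t\tau^{\beta-1}\le t^\beta/\beta$ for $0<\beta\le1$,
summing in~\eqref{eq:information} gives
$\bP_t^{-1}\preceq\mathcal{O}(t^\beta)\,\bI$, which is the lower bound
in~\eqref{eq:rate}.
\hfill$\square$

\end{document}
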